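# A short convergence proof for a penalty approach to MPCC problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the convergence theorem of Abdallah and Haddou for their penalization-regularization method. Consider strong $\epsilon_k$-stationary points with $\epsilon_k=o(t_k)$, where $t_k$ is the relaxation variable, and let the penalty parameter tend to infinity. Every feasible cluster point satisfying the standard MPCC-MFCQ is then C-stationary, and it is M-stationary under a support condition on the multipliers. The smoothing function only needs a bounded hazard rate. This is weaker than the original assumption and cannot be weakened further. Under the original assumption, read as a finite positive limit, the same proof shows that no such cluster point exists. For exponential smoothing they can exist and need not be M-stationary.**

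***Index Terms*—Complementarity constraints, Penalty function, Smoothing functions, C-stationarity, M-stationarity.**

## I. Introduction

The problem studied here is the mathematical program with complementarity constraints

$$\begin{array}{ll}\min\limits_{x\in\mathbb R^n}& f(x)\\ \text{s.t.}& g(x)\ge0,\quad h(x)=0,\\ &0\le G(x)\perp H(x)\ge0,\end{array}\tag{MPCC}$$

where $f,g,h,G,H$ are $C^1$ with values in $\mathbb R,\mathbb R^q,\mathbb R^p,\mathbb R^m,\mathbb R^m$.

Such programs model equilibrium and bilevel problems [11]. Their constraints violate the classical Mangasarian-Fromovitz condition, so weaker notions, such as C- and M-stationarity [6], replace the KKT conditions.

Scholtes [12] relaxed complementarity by bounding the products $G_lH_l$. Hoheisel, Kanzow and Schwartz [8] obtained C-stationary limits for this method under MPCC-MFCQ, and Kanzow and Schwartz [10] extended the result to inexact solutions. Strong approximate stationary points were used in [5], [3] to reach M-stationary limits. Haddou [7] introduced the relaxation $\theta(t,u_l)+\theta(t,v_l)\le1$, which contains that of Scholtes as a special case. It was combined with penalization in [2].

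In [1], Abdallah and Haddou use this relaxation with a penalty function of Huyer-Neumaier type [9], in which $t$ is a variable. Their main result is [1, Theorem 5.4], and theirs is the only proof of it that we know. It is prepared by four lemmas and a theorem transferring MFCQ to the relaxed problems. It then uses two boundedness arguments and a discussion of five cases.

The proof below works in the variables $u/t$ and $v/t$, in which the relaxed constraint does not depend on $t$. One passage to the limit, with three short cases, gives the supports, the signs and the boundedness of the multipliers together. No constraint qualification for the relaxed problems is needed, and no outside result is used.

Two ingredients are borrowed. Normalizing the multipliers is a classical device, used in [8], [10] and [1]. The idea that stationarity in $t$ is impossible for large penalty parameters comes from Huyer and Neumaier [9]. Dolgopolik [4] gives a short proof of the exactness of their penalty at local minimizers.

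Sections II to IV recall the definitions, the smoothing functions and the method. Section V contains the proof. Section VI, which the proof does not use, gives examples that justify our reading of the statement.

Throughout, $\|\cdot\|$ is the Euclidean norm, and the columns of $\nabla c$ are the gradients of the components of $c$.

## II. Definitions and Preliminaries

Put $c=(g,h,G,H)$. For a feasible point $x^*$, let $\Lambda(x^*)$ be the cone of vectors $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$ such that, for all $i$ and $l$,

$$\lambda^g_i\ge0,\qquad \lambda_i^gg_i(x^*)=\lambda^G_lG_l(x^*)=\lambda^H_lH_l(x^*)=0.$$

Let $\mathcal I^{00}=\{l: G_l(x^*)=H_l(x^*)=0\}$.

**Definition 2.1:** The point $x^*$ is *weakly stationary* if $\nabla f(x^*)=\nabla c(x^*)\lambda$ for some $\lambda\in\Lambda(x^*)$. It is

- *C-stationary* if $\lambda$ can be chosen with $\lambda_l^G\lambda_l^H\ge0$ for all $l\in\mathcal I^{00}$;
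- *M-stationary* if $\lambda$ can be chosen so that each $l\in\mathcal I^{00}$ has $\lambda_l^G,\lambda_l^H>0$ or $\lambda_l^G\lambda_l^H=0$.

**Definition 2.2:** *MPCC-MFCQ* holds at $x^*$ if $\lambda=0$ is the only $\lambda\in\Lambda(x^*)$ with $\nabla c(x^*)\lambda=0$.

This is the standard condition, and it is the one applied in the proof of [1, Theorem 5.4]. The printed Definition 2.2 of [1] restricts the signs of $\lambda^G,\lambda^H$ and omits the conclusion $\lambda^h=0$. With that wording the theorem would be false (Example 6.3).

## III. The $\gamma$ and $\theta$ Smoothing Functions

As in [1], let $\gamma:\mathbb R\to(-\infty,1)$ be $C^1$, concave and non-decreasing, with $\gamma(0)=0$ and $\gamma(+\infty)=1$. Put $\theta(t,x)=\gamma(x/t)$ for $t>0$. We have $\gamma'>0$ everywhere, since otherwise $\gamma$ would eventually be a constant less than $1$. Concavity gives

$$r\gamma'(r)\le\gamma(r)\le\gamma'(0)\,r\qquad(r\ge0).\tag{III.1}$$

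It is assumed in [1] that, as $t\searrow0$, $\theta(t,\sqrt t)$ tends to $1$ and $\partial_x\theta(t,\sqrt t)$ has a positive limit. The first condition is automatic. With $r=1/\sqrt t$, the second becomes

$$L:=\lim_{r\to\infty}r^2\gamma'(r)\in(0,\infty).\tag{A}$$

We also treat $L=+\infty$. The property that matters is the boundedness of the *hazard rate*

$$\kappa(r)=\frac{\gamma'(r)}{1-\gamma(r)}\qquad(r\ge0).$$

**Lemma 3.1:** If $L\in(0,+\infty]$, then $\kappa$ is bounded. Under (A), $\sqrt r\,\kappa(r)$ is bounded too.

*Proof.* For some $d>0$ and all large $r$ we have $\gamma'(r)\ge d/r^2$. Integration gives $1-\gamma(r)\ge d/r$, so $\kappa(r)\le r\gamma'(r)/d$. This is at most $1/d$ by (III.1), and it is $O(1/r)$ under (A). On compact intervals, $\kappa$ is bounded by continuity. ∎

Two functions are used in [1]. For $x\ge0$, they are $\theta^1(t,x)=x/(x+t)$ and $\theta^2(t,x)=1-e^{-x/t}$. The first has $L=1$. The second has $L=0$, so it violates (A), contrary to [1, Remark 3.1]. Our proof still covers it, because $\kappa\equiv1$.

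## IV. The Penalization-Regularization Method

Introduce slack variables, and put $z=(x,u,v,s)$ and

$$F(z)=c(x)-(s,0,u,v).$$

We call $z$ *feasible* if $F(z)=0$, $s\ge0$ and $0\le u\perp v\ge0$. Our sign convention for $g$ is that of the slack formulation in [1]. Stationarity and MPCC-MFCQ mean the same for $z$ as for $x$, since the equations for $s,u,v$ only identify the multipliers of their bounds with $\lambda^g,\lambda^G,\lambda^H$.

With $w=(1,\dots,1)$, the penalized problem for $t>0$ is

$$\begin{array}{ll}\min\limits_{z,t}& f(x)+\dfrac{\|F(z)-tw\|^2}{2t}+\sigma\sqrt t\\[2mm] \text{s.t.}& \Phi_l:=\theta(t,u_l)+\theta(t,v_l)-1\le0,\quad l=1,\dots,m,\\ & u\ge0,\quad v\ge-t,\quad s\ge0.\end{array}\tag{$P_\sigma$}$$

Let $\eta,\mu_1,\mu_2,\nu$ be multipliers for these four groups of constraints, in this order. We write

$$\pi=w-\frac{F(z)}t,\qquad a=\frac ut,\qquad b=\frac vt,\qquad\rho=\frac\eta t,$$

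$$T_l=\rho_l\big(a_l\gamma'(a_l)+b_l\gamma'(b_l)\big),$$

and split $\pi=(\pi^g,\pi^h,\pi^G,\pi^H)$. In this notation, [1, Definition 4.1] reads as follows.

**Definition 4.1:** A point $(z,t)$ with $t>0$ is a *strong $\epsilon$-stationary point* of $(P_\sigma)$ if there are $\eta,\mu_1,\mu_2,\nu\ge0$ such that, for all $i$ and $l$, we have $s_i,\,u_l,\,v_l+t\ge-\epsilon$ and

$$\|\nabla f(x)-\nabla c(x)\pi\|_\infty\le\epsilon,\qquad|\pi_i^g-\nu_i|\le\epsilon,\tag{IV.1}$$

$$|\pi_l^G-\mu_{1,l}+\rho_l\gamma'(a_l)|\le\epsilon,\qquad|\pi_l^H-\mu_{2,l}+\rho_l\gamma'(b_l)|\le\epsilon,\tag{IV.2}$$

$$\Big|\frac\sigma{2\sqrt t}-\frac{\|\pi\|^2}2+w^T\pi-\sum_{l=1}^m(\mu_{2,l}+T_l)\Big|\le\epsilon,\tag{IV.3}$$

$$|\nu_is_i|\le\epsilon,\qquad|\mu_{1,l}u_l|\le\epsilon,\qquad|\mu_{2,l}(v_l+t)|\le\epsilon,\tag{IV.4}$$

$$\Phi_l\le0,\qquad\eta_l\Phi_l=0.\tag{IV.5}$$

Conditions (IV.1) to (IV.3) bound the derivatives of the Lagrangian in $x,s,u,v,t$. In [1], the term $\mu_{2,l}$ of (IV.3) is printed with the opposite sign. Everything below holds for either sign.

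## V. Convergence Analysis

The M-stationarity clause of [1] assumes $I_S\cap\operatorname{supp}(\eta^*)=\emptyset$, and both symbols need comment. The set $I_S$ is introduced there for large $k$, but it is printed as $\{l:u_l^*>0,\ v_l^*>0\}$, which is empty at a feasible point. The vector $\eta^*$ is not defined. Along a convergent sequence, we set

$$I_S=\{l: u_l^k>0,\ v_l^k>0\text{ for infinitely many }k\},\qquad\eta_l^*=\limsup_{k\to\infty}\frac{\eta_l^k}{t_k}\in[0,\infty].\tag{V.1}$$

Under (A), Corollary 5.2 also covers every other reading, including the literal one.

**Theorem 5.1:** Assume that $\kappa$ is bounded. Let $\sigma_k>0$, and let $(z^k,t_k)$ be strong $\epsilon_k$-stationary points of $(P_{\sigma_k})$ with $\epsilon_k=o(t_k)$. Suppose that $(z^k,t_k)\to(z^*,t_*)$, where $z^*$ is feasible and satisfies MPCC-MFCQ.

i) If $\sigma_k\to\infty$, then $t_*=0$.

ii) If $t_*=0$, then $z^*$ is C-stationary. If moreover $I_S\cap\operatorname{supp}(\eta^*)=\emptyset$, then $z^*$ is M-stationary.

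iii) Suppose that $\sqrt r\,\kappa(r)$ is bounded, or that $\theta=\theta^2$ and $\{\eta^k\}$ is bounded. If $t_*=0$, then $\sigma_k\to0$.

*Proof.* i) Suppose that $t_*>0$. For each $l$, one of $u_l^*,v_l^*$ vanishes, so $\Phi_l<0$ at the limit. Hence $\eta^k=0$ and $T^k=0$ for large $k$. Also $\pi^k\to w$, and $\mu_2^k\to0$ by (IV.4). Then (IV.3) bounds $\sigma_k$, a contradiction.

ii) Put $\tau_k=1/(1+\|\pi^k\|)$. Along a subsequence, $(\tau_k,\tau_k\pi^k)\to(\tau,\lambda)$ with $\tau+\|\lambda\|=1$. Multiplying (IV.1) and (IV.4) by $\tau_k$ and taking limits gives

$$\tau\nabla f(x^*)=\nabla c(x^*)\lambda,\qquad\lambda_i^g\ge0,\qquad\lambda_i^gg_i(x^*)=0.\tag{V.2}$$

Fix $l$ and put $\alpha=\lambda_l^G$, $\beta=\lambda_l^H$. We omit the indices $k$ and $l$, and a bar denotes multiplication by $\tau_k\le1$. By (IV.2), (IV.4) and $\epsilon=o(t)$,

$$\begin{array}{ll}\bar\mu_1-\bar\rho\gamma'(a)\to\alpha,\qquad&\bar\mu_1a\to0,\\ \bar\mu_2-\bar\rho\gamma'(b)\to\beta,&\bar\mu_2(b+1)\to0.\end{array}\tag{V.3}$$

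We claim that

$$\alpha u^*=\beta v^*=0,\qquad\alpha\beta\ge0.\tag{V.4}$$

After passing to a further subsequence, which changes neither $\alpha$ nor $\beta$, one of three cases holds.

*Case 1: $\eta=0$ for all $k$.* Then $\alpha=\lim\bar\mu_1\ge0$ and $\beta=\lim\bar\mu_2\ge0$. Moreover $\alpha u^*=\lim t\bar\mu_1a=0$ and $\beta v^*=\lim t\bar\mu_2(b+1)=0$.

In the other two cases $\eta>0$ for all $k$, so $\gamma(a)+\gamma(b)=1$. Since $\gamma<1$, this forces $a,b>0$. By (V.3), $\bar\mu_2\to0$ and $\beta=-\lim\bar\rho\gamma'(b)$.

*Case 2: $\eta>0$ and $a\to0$.* Then $u^*=0$. Multiplying the first limit in (V.3) by $a$ gives $\bar\rho a\gamma'(a)\to0$, hence $\bar\rho a\to0$. By (III.1),

$$\bar\rho\gamma'(b)=\kappa(b)\,\bar\rho\,\gamma(a)\le\kappa(b)\,\gamma'(0)\,\bar\rho a\to0.\tag{V.5}$$

Thus $\beta=0$.

*Case 3: $\eta>0$ and $\inf_k a>0$.* Then $\bar\mu_1\to0$, so $\alpha=-\lim\bar\rho\gamma'(a)$, and $\alpha,\beta\le0$. Since $\gamma(b)=1-\gamma(a)$ stays away from $1$, the sequence $b$ is bounded. Hence $v^*=0$, and $\gamma'(b)$ stays away from $0$. As $\bar\rho\gamma'(b)$ converges, $\bar\rho$ is bounded. Finally $a\gamma'(a)\le1$ gives $\alpha u^*=-\lim t\bar\rho a\gamma'(a)=0$.

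This proves (V.4) for each $l$ in turn, so $\lambda\in\Lambda(x^*)$. If $\tau=0$, then $\|\lambda\|=1$ and (V.2) contradicts MPCC-MFCQ. Hence $\tau>0$, and the multiplier $\lambda/\tau$ shows that $z^*$ is C-stationary.

The M-condition can fail at $l$ only in Case 3 with $\alpha<0$. There $a,b>0$ and $\rho\not\to0$, so $l\in I_S\cap\operatorname{supp}(\eta^*)$.

iii) We keep the subsequence of ii). Since $\tau>0$, the sequence $\pi^k$ is bounded, and the estimates above also hold without the bars. In particular $\mu_2$ is bounded in all three cases.

We check that $\sqrt t\,T\to0$. In Case 1, $T=0$. In Case 3, $T\le2\rho$ is bounded. In Case 2, $\rho a\gamma'(a)\to0$, and only $\sqrt t\,\rho b\gamma'(b)$ remains. Under the first assumption, (V.5) and $v=tb$ give

$$\sqrt t\,\rho b\gamma'(b)\le\sqrt v\cdot\sqrt b\,\kappa(b)\cdot\gamma'(0)\rho a\to0.$$

Under the second, its square is $\eta\cdot b^2e^{-b}\cdot\rho\gamma'(b)$, which tends to $0$ by (V.5).

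Multiplying (IV.3) by $2\sqrt t$ now gives $\sigma_k\to0$ along the subsequence. The argument applies within any subsequence, so the whole sequence tends to $0$. ∎

**Corollary 5.2 (Theorem 5.4 of [1]):** Assume (A) or, more generally, that $\kappa$ is bounded. Let $\sigma_k\to\infty$, and let $(z^k,t_k)$ be strong $\epsilon_k$-stationary points of $(P_{\sigma_k})$ with $\epsilon_k=o(t_k)$. Let $(z^*,t_*)$ be a cluster point such that $z^*$ is feasible and satisfies MPCC-MFCQ. Restrict the sequence to any subsequence converging to it. Then:

i) $t_*=0$;

ii) $z^*$ is C-stationary, and it is M-stationary if $I_S\cap\operatorname{supp}(\eta^*)=\emptyset$.

Under (A), and also for $\theta^2$ with $\{\eta^k\}$ bounded, this holds whatever meaning is given to $I_S$ and $\eta^*$, because no such cluster point exists.

*Proof.* Assertions i) and ii) follow from Lemma 3.1 and parts i) and ii) of Theorem 5.1. In the last two situations, part iii) would give $\sigma_k\to0$, contradicting $\sigma_k\to\infty$. ∎

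**Remark 5.3:** Under (A), the statement of [1] is therefore true but vacuous. Parts i) and ii) of Theorem 5.1 do not rely on this. Part ii) uses neither (IV.3) nor $\sigma_k$, so it also applies when $t_k\searrow0$ is prescribed in advance. For $\theta^2$, the hypotheses of Corollary 5.2 can be met, as the next section shows.

## VI. Examples

In the examples there are no constraints $g,h$. We take $\mu_2=0$ and choose $\sigma$ so that the left side of (IV.3) vanishes. Once $\sigma_k\to\infty$, passing to a subsequence makes it increasing, as required in [1].

**Example 6.1 (the conditions on $\kappa$ are sharp):** Let

$$f(x)=-x_1-x_3-\tfrac12(x_4-1)^2,\qquad G=(x_1,x_2),\qquad H=(x_3,x_4).$$

Since $c(x)=x$, MPCC-MFCQ holds at every feasible point, and the only possible multiplier is $\nabla f(x^*)$. The first complementarity pair reproduces the familiar attraction of Scholtes' method to C-stationary points. The second allows $\sigma_k$ to grow.

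Suppose that $r_k\to\infty$ and $\delta_k\in(0,1]$ satisfy

$$\delta_k\to\delta_*,\qquad\delta_k/\kappa(r_k)\to0,\qquad\delta_k\sqrt{r_k}\to\infty.\tag{VI.1}$$

Omitting $k$, define

$$t=\frac{1+\delta}{r+1+\delta},\qquad a_1=b_1=\gamma^{-1}(\tfrac12),\qquad a_2=\gamma^{-1}(1-\gamma(r)),\qquad b_2=r,$$

$$\rho=\Big(\frac1{\gamma'(a_1)},\frac\delta{\gamma'(r)}\Big),\qquad\mu_1=(0,\rho_2\gamma'(a_2)),\qquad\pi=(-1,0,-1,-\delta).$$

Put $(u,v,\eta)=t(a,b,\rho)$ and $x=(u,v)+t(w-\pi)$. Then $\pi=w-F(z)/t$ and $x_4=1+\delta$, so $\nabla f(x)=\pi$. All conditions of Definition 4.1 hold with zero error, except for

$$\mu_{1,2}u_2=t\rho_2a_2\gamma'(a_2)\le t\rho_2(1-\gamma(r))=\frac{t\delta}{\kappa(r)}=:\epsilon=o(t).$$

Since $tr\to1+\delta_*$, we have

$$\sigma\ge2\sqrt t\,T_2\ge2\sqrt{tr}\;\delta\sqrt r\to\infty.$$

The limit is feasible, with $x^*=(0,0,0,1+\delta_*)$ and $\nabla f(x^*)=(-1,0,-1,-\delta_*)$.

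a) If $\kappa$ is unbounded, choose $\kappa(r_k)\to\infty$ and $\delta_k=1$. Then $\lambda_2^HH_2(x^*)=-2$, so $x^*$ is not even weakly stationary.

b) If $\kappa$ is bounded but $\sqrt r\,\kappa(r)$ is not, choose $M_k=\sqrt{r_k}\,\kappa(r_k)\to\infty$ and $\delta_k=\kappa(r_k)/\sqrt{M_k}$, for large $k$. Then (VI.1) holds with $\delta_*=0$. As $1\in\mathcal I^{00}$ and $\lambda_1^G=\lambda_1^H=-1$, the point $x^*$ is C-stationary but not M-stationary. This applies to $\theta^2$.

**Example 6.2 (an infinite limit in (A)):** Put $r_j=2^{6^j}$ and $\psi(y)=\min\{1,\max\{0,1-y\}\}$. The function

$$\varphi(r)=(1+r)^{-7/4}+\sum_{j\ge1}r_j^{-9/8}\psi(r-r_j)$$

is continuous, non-increasing and integrable on $[0,\infty)$. Define $\gamma$ by $\gamma(0)=0$ and $\gamma'=\varphi/\int_0^\infty\varphi$, and extend it linearly to $r<0$. Then $L=+\infty$. Moreover $\varphi(r_j)\ge r_j^{-9/8}$, while

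$$\int_{r_j}^\infty\varphi\le\tfrac43r_j^{-3/4}+r_j^{-9/8}+2\sum_{i>j}r_i^{-1/8}=O(r_j^{-3/4}).$$

Hence $\sqrt{r_j}\,\kappa(r_j)\to\infty$, and Example 6.1 b) applies.

In that example $\eta_1=t/\gamma'(a_1)\to0$. With $d$ as in Lemma 3.1, we also have $\eta_2=\epsilon/(1-\gamma(r))\le\epsilon r/d\to0$. So if $L=+\infty$ is admitted, the M-stationarity clause is false both with $I_S=\emptyset$ and with $\eta^*=\lim\eta^k$. This is the reason for convention (V.1).

**Example 6.3 (the constraint qualification):** Take $\theta=\theta^1$ and

$$f(x)=x_1,\qquad G=(x_2,\ x_2+x_1^2),\qquad H=(1,1).$$

The only feasible point is $0$, where $\nabla G_1=\nabla G_2=(0,1)$. It is not weakly stationary. It satisfies the sign-restricted condition printed in [1], but not Definition 2.2.

For $k\ge1$, let $t\in(0,1)$ solve $2kt+t^2/(1-t)=1/(4k^2)$, so that $t\sim1/(8k^3)$. Put

$$x=\Big(-\frac1{2k},\ t(1-k)\Big),\qquad u=\Big(0,\frac{t^2}{1-t}\Big),\qquad v=(1-t,1-t),$$

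with $\mu_1=(k,0)$ and $\rho=(0,k/\gamma'(a_2))$. Then $\pi=(k,-k,0,0)$, and $\Phi_2=0$ because $a_2b_2=1$. The only nonzero error in Definition 4.1 is $\rho_2\gamma'(b_2)=ka_2^2=o(t)$. Finally $\sigma\ge2k^2\sqrt t\to\infty$ and $x\to0$. The sign-restricted condition therefore cannot replace Definition 2.2.

## VII. Conclusion

The convergence theorem of [1] follows from one normalization and three elementary cases. The proof and the examples also determine its range. Consider feasible cluster points satisfying MPCC-MFCQ, with $\sigma_k\to\infty$ and $\epsilon_k=o(t_k)$. They are C-stationary for every problem exactly when $\kappa$ is bounded. Without a support condition, they are M-stationary for every problem exactly when $\sqrt r\,\kappa(r)$ is bounded, and in that case there are none.

## References

[1] L. Abdallah, M. Haddou, A penalty approach to solve MPCC problems, International Journal on Optimization and Applications, vol. 5(3), 2025.

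[2] L. Abdallah, T. Migot, M. Haddou, Solving mathematical programs with complementarity constraints with a penalization approach, in: WCGO 2019, AISC 991, 228–237, 2020.

[3] H. Azizi, A. Kadrani, An inexact solution approach for the mathematical program with complementarity constraints, in: ICOA, 1–6, 2020.

[4] M. V. Dolgopolik, Smooth exact penalty functions: a general approach, arXiv:1801.06567.

[5] J.-P. Dussault, M. Haddou, A. Kadrani, T. Migot, How to compute a M-stationary point of the MPCC, Optimization Online, 2017.

[6] M. L. Flegel, C. Kanzow, On M-stationary points for mathematical programs with equilibrium constraints, Journal of Mathematical Analysis and Applications, vol. 310(1), 286–302, 2005.

[7] M. Haddou, A new class of smoothing methods for mathematical programs with equilibrium constraints, Pacific Journal of Optimization, vol. 5, 87–95, 2009.

[8] T. Hoheisel, C. Kanzow, A. Schwartz, Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints, Mathematical Programming, vol. 137, 257–288, 2013.

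[9] W. Huyer, A. Neumaier, A new exact penalty function, SIAM Journal on Optimization, vol. 13(4), 1141–1158, 2003.

[10] C. Kanzow, A. Schwartz, The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited, Mathematics of Operations Research, vol. 40(2), 253–275, 2015.

[11] Z.-Q. Luo, J.-S. Pang, D. Ralph, Mathematical Programs with Equilibrium Constraints, Cambridge University Press, 1996.

[12] S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, SIAM Journal on Optimization, vol. 11(4), 918–936, 2001.
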